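\documentclass{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amsfonts,amsthm,dsfont}
\usepackage{natbib}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{algorithm}{Algorithm}

\newcommand{\ind}{\mathds{1}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\p}{\mathbb{P}}
\newcommand{\Exp}{\mathbb{E}}
\newcommand{\Var}{\mathbb{V}\mathrm{ar}}
\newcommand{\RE}{\mathrm{RE}}
\newcommand{\ep}{\varepsilon}
\renewcommand{\d}{\mathrm{d}}
\newcommand{\vb}{\vspace{2mm}}

\title{Rare Event Simulation for Steady-State Probabilities\\ of Convex Sets: a Square-Root Law}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study the cost of estimating a small steady-state probability $\gamma$ when the Markov chain is a black box that can only be advanced and restarted, and no importance function is available. We introduce Nested Multilevel Splitting (NMS), an algorithm that computes its own importance function and observes nothing but the distance to the rare set. For convex rare sets in linear systems with Gaussian noise, and for two classes of nonlinear systems, its workload is $\exp(L^{1/2+o(1)})$ with $L=\log(1/\gamma)$, under mild conditioning assumptions. It is therefore logarithmically efficient, also in very high dimension and for rapidly rotating drift. We prove that under the same general assumptions no black-box algorithm achieves an exponent below $1/2$, even if it sees the full state and knows the dynamics.
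\end{abstract}

\section{Introduction}\label{s:intro}

Many stochastic systems whose extremes are of interest exist only as computer programs. One can run such a program, store a state, and restart from it with fresh randomness, but one cannot alter the dynamics. Splitting methods are designed for this situation. They rely on an \emph{importance function}, which decides which paths are multiplied and which are discarded. The ideal importance function is the probability of reaching the rare set from the current state, so it is no easier to find than the quantity to be estimated.

\vb

For steady-state probabilities this difficulty is plainly visible in \citet{bcm}. Their Recurrent Multilevel Splitting method has a workload of order $(\log\gamma)^2$, provided that the levels of the importance function are in effect those of the ideal one. Their experiments use the distance to the rare set instead. This works well in several models. However, for a two-dimensional Ornstein--Uhlenbeck process and a half-space, the gain over Monte Carlo disappears as the rotation of the drift increases, because successful paths first move \emph{away} from the rare set. This raises the question of what can be achieved when the distance is all one has. The main contribution of this paper is an answer for convex rare sets.

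\vb

In our setup $(X_n)_{n\ge0}$ is an $\R^d$-valued Markov chain with stationary distribution $\mu$, and $D:\R^d\to[0,\infty)$ measures the distance to the rare set $B=\{D=0\}$. We wish to estimate
\[
\gamma:=\mu(B)
\]
with a prescribed relative error. Write $L$ for a quantity of order $\log(1/\gamma)$. Monte Carlo needs about $1/\gamma$ samples. We consider chains driven by Gaussian noise in which $D(X_t)$ is a convex function of the noise. This includes every convex set in a linear system, such as the exceedance of a threshold by one coordinate or by many coordinates simultaneously. Suppose that the burn-in time and two conditioning parameters, defined in Section~\ref{s:parameters}, are bounded by a sufficiently large fixed power of $L$. We show that the best possible worst-case workload $W$ then satisfies
\begin{equation}\label{eq:main}
\exp\big(c\sqrt{L\log L}\big)\;\le\; W\;\le\;\exp\big(C\sqrt{L}\,(\log L)^{3/2}\big)
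\end{equation}
for large $L$, with constants that do not depend on $d$.

The upper bound is attained by an algorithm that sees only the values of $D$. Thus convexity makes an importance function unnecessary for logarithmic efficiency. The lower bound holds for all algorithms, and already for linear Gaussian chains with a polyhedral set $B$. Thus a workload polynomial in $\log(1/\gamma)$ is out of reach in this generality.

\vb

The algorithm replaces the indicator of $B$ by a penalty $e^{-sD}$. The expected future penalty at strength $(1-\rho)s$ serves as the importance function for estimating the expected future penalty at strength $s$. It is itself computed by splitting, wherever it is needed, and so on down to strength zero. Up to logarithmic factors the recursion has depth $1/\rho$. A dimension-free Gaussian inequality shows that each layer multiplies the workload by $e^{O(\rho^2L)}$ times a polynomial. Taking $\rho$ near $L^{-1/2}$ produces the square root in \eqref{eq:main}.

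\vb

That splitting can be inefficient with poorly chosen levels was shown by \citet{ghsz}. \citet{dd} obtain logarithmic efficiency from a subsolution of a Hamilton--Jacobi equation, and the optimal steady-state scheme of \citet{was} is built on the solution of Poisson's equation. Both require information that a black box does not supply. \citet{fo} address sudden extremes by splitting ahead of time, and report numerical gains. Sequential Monte Carlo has long used pilot runs to score particles \citep{lcl}, nested samplers \citep{nls} and iteratively fitted importance functions \citep{heng}. Recursive rollouts appear in \citet{caz}, and repeatedly nested expectations are studied by \citet{sw}. The closest guarantee for a single layer of our algorithm is that of \citet{gol}. They show that sequential Monte Carlo succeeds if it is \emph{given} a value function with bounded $\chi^2$ error, under a one-step coverage condition similar to our Assumption~(II).

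Our geometric sequence of penalties is borrowed from volume computation \citep{lv,cv}. Those algorithms are polynomial in the dimension, but they evaluate the model at inputs of their own choosing, which a restartable simulator does not permit. To our knowledge, neither inequality in \eqref{eq:main} was known, and no dimension-free, logarithmically efficient black-box algorithm was available for general convex sets.

\vb

The paper is organized as follows. Section~\ref{s:prelim} describes the simulation model and states the Gaussian inequality (Theorem~\ref{thm:gauss}). Section~\ref{s:algorithm} introduces Nested Multilevel Splitting (NMS). In Section~\ref{s:parameters} we choose its parameters and state the two main results, the upper bound (Theorem~\ref{thm:upper}) and the lower bound (Theorem~\ref{thm:lower}). Section~\ref{s:examples} treats linear and nonlinear examples, and Section~\ref{s:summary} gives a summary. Appendix~\ref{a:technical} collects technical results, and Appendices~\ref{a:upper} and~\ref{a:lower} contain the proofs of the two main theorems.

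\section{Preliminaries}\label{s:prelim}

Here we specify what an algorithm is allowed to do, and introduce the penalized probabilities on which NMS is based.

\subsection{Black-Box Markov Chains}

Let $P$ be the transition kernel of the chain, and write $Pf(x)=\Exp_xf(X_1)$. An algorithm starts with one stored state $x_0$. In a \emph{simulator call} it selects a stored state $x$, and a new state is drawn from $P(x,\cdot)$ and stored. The algorithm observes the value of $D$ at every stored state. Its \emph{workload} $W$ is the expected number of calls, and its accuracy is measured by
\[
\RE^2(\hat\gamma):=\Exp(\hat\gamma-\gamma)^2/\gamma^2 .
\]
NMS never looks at the states themselves. In the lower bound we do allow the algorithm to see them.

We reach the steady state by a burn-in of $T$ steps, and put
\[
\gamma_T:=\p_{x_0}(X_T\in B).
\]
Throughout, $L\ge2$ is a known number with $\gamma_T\ge e^{-L}$. A small \emph{relative} difference between $\gamma_T$ and $\gamma$ typically requires $T$ to be of order $L$ mixing times. This is affordable, as only $\log T$ will appear in the exponent of the workload. Explicit choices of $T$ are given in Section~\ref{s:examples}.

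\subsection{Penalized Probabilities of a Convex Set}

For $s\ge0$ define
\[
z_t(s,x):=\Exp_x\,e^{-sD(X_t)} .
\]
As $s$ grows, $z_t(s,x)$ decreases from $1$ to $\p_x(X_t\in B)$. The loss incurred by using one value of $s$ as a guide for another is governed by second differences of $\log z_t$ in $s$. The following theorem bounds these in terms of $z_t$ itself.

\begin{theorem}\label{thm:gauss}
Let $\xi$ be a standard normal vector in $\R^n$. Let $f:\R^n\to[0,\infty)$ be Lipschitz, and suppose that $f+\frac\kappa2|\cdot|^2$ is convex for some $\kappa\ge0$. Put $z(s):=\Exp\,e^{-sf(\xi)}$. If $s\ge0$, $s\kappa\le\frac12$ and $\rho\in[0,\frac12]$, then
\begin{equation}\label{eq:curv}
z\big((1-\rho)s\big)\,z\big((1+\rho)s\big)\;\le\; z(s)^{2-4\rho^2}.
\end{equation}
\end{theorem}

\begin{proof}
See Appendix~\ref{a:technical}.
\end{proof}

For convex $f$ there is no restriction on $s$. Neither the dimension nor the Lipschitz constant appears in \eqref{eq:curv}. In the corresponding estimate for volume computation \citep{lv} the loss is $e^{O(\rho^2n)}$, so the rarity $\log(1/z(s))$ takes over the role of the dimension.

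\section{Nested Splitting Algorithm}\label{s:algorithm}

The algorithm has three parts: a splitting routine that tolerates a random importance function, a recursion that produces such a function, and a final run that estimates $\gamma$.

\subsection{Splitting with a Random Importance Function}

A \emph{guide} is a randomized procedure that, given a stored state $y$ and a number $r\ge1$ of remaining steps, returns a positive number $\hat H(y,r)$. Every evaluation uses fresh randomness. Let $g_0$ be a bounded positive function and $g_r:=P^rg_0$. We say that the guide \emph{tracks} $g$ if, for all $y$ and $1\le r\le T$,
\begin{equation}\label{eq:track}
\Exp\,\hat H(y,r)\le 3g_r(y)\qquad\text{and}\qquad \Exp\,\frac1{\hat H(y,r)}\le\frac3{g_r(y)} .
\end{equation}
The next routine estimates $P^tG(x)$, for a bounded function $G\ge0$ and $1\le t\le T$. It has an integer parameter $N\ge1$.

\begin{algorithm}[Guided Splitting]\label{alg:split}\
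\begin{enumerate}
\item Evaluate the guide at $(x,t)$ and put $\omega:=\hat H(x,t)/N$. Create one particle at $x$ with weight $1$.
\item For $r=t,t-1,\ldots,1$, treat all current particles independently, as follows. For a particle at $y$ with weight $w$, evaluate $H:=\hat H(y,r)$. Replace the particle by $\lfloor wH/\omega+U\rfloor$ copies, with $U$ uniform on $(0,1)$. Give each copy the weight $\omega/H$, and move each copy by one simulator call.
\item Return $\hat S:=\sum w\,G(y)$, the sum being over the final particles.
\end{enumerate}
\end{algorithm}

\begin{theorem}\label{thm:split}
Suppose that the guide tracks $g$, and put $\phi_r:=P^rG$. Then $\Exp\hat S=\phi_t(x)$ and
\begin{equation}\label{eq:var}
\Var\,\hat S\le\frac{9\,g_t(x)}{N}\sum_{r=1}^tP^{t-r}\Big(\frac{P(\phi_{r-1}^2)}{g_r}\Big)(x).
\end{equation}
If every evaluation of the guide has workload at most $W'$, then Algorithm~\ref{alg:split} has workload at most $9Nt(1+W')$.
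\end{theorem}

\begin{proof}
We condition on $\omega$. Consider a particle $(y,w)$ with $r$ steps to go and guide value $H$. Its number of copies $J$ satisfies $\Var J\le\Exp J=wH/\omega$. Hence, for any $\psi\ge0$, the weighted sum of $\psi$ over its moved copies has mean $wP\psi(y)$. Writing $\sum_{(r)}$ for a sum over the particles with $r$ steps to go, we obtain by induction
\begin{equation}\label{eq:many}
\Exp\Big(\sum\nolimits_{(r)}w\,\psi(y)\,\Big|\,\omega\Big)=P^{t-r}\psi(x).
\end{equation}
Moreover, $\sum_{(r)}w\phi_r(y)$ is a martingale as $r$ decreases, from $\phi_t(x)$ to $\hat S$. This proves unbiasedness.

Given $H$, the contribution of one particle to a martingale increment has mean zero and variance at most
\[
(\omega/H)^2\,\Exp J\cdot P(\phi_{r-1}^2)(y)=(\omega w/H)\,P(\phi_{r-1}^2)(y).
\]
Average over $H$ using \eqref{eq:track}, sum over the particles using \eqref{eq:many}, and sum over $r$. As $\Exp\,\omega\le3g_t(x)/N$, this gives \eqref{eq:var}.

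By \eqref{eq:track}, and \eqref{eq:many} with $\psi=g_r$, the expected number of copies made in one round is at most $3g_t(x)\,\Exp(1/\omega)\le9N$. On average there are thus at most $9Nt$ direct simulator calls, and at most $2+9N(t-1)\le9Nt$ evaluations of the guide.
\end{proof}

\subsection{Estimation of the Importance Function}

Fix penalties $0=s_0<s_1<\dots<s_m$, an integer $N$ and an odd integer $K$. With $\ep:=e^{-L}$, the $j$-th guide aims at
\begin{equation}\label{eq:g}
g_{j,t}(x):=z_t(s_j,x)+\ep=P^t\big(e^{-s_jD}+\ep\big)(x).
\end{equation}
The term $\ep$ spares us from resolving states whose prospects are far worse than those of $x_0$.

\begin{algorithm}[Nested Guide]\label{alg:guide}
Put $\hat H_0\equiv1+\ep$. For $1\le j\le m$, compute $\hat H_j(x,t)$ as follows.
\begin{enumerate}
\item Perform $K$ independent runs of Algorithm~\ref{alg:split} from $(x,t)$, with $G=e^{-s_jD}$, parameter $N$ and guide $\hat H_{j-1}$.
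\item Return $\ep+\min\{1,\text{median of the $K$ results}\}$.
\end{enumerate}
\end{algorithm}

Errors do not accumulate along the recursion. An inaccurate guide raises the variance in the layer above it, but causes no bias there, so a fixed accuracy in every layer suffices. Note also that a state is judged by where its descendants end up. A state far from $B$ is important if the drift is about to carry it towards $B$.

\subsection{Estimation of $\gamma$}

\begin{algorithm}[Nested Multilevel Splitting]\label{alg:nms}
Run Algorithm~\ref{alg:split} from $(x_0,T)$, with $G=\ind_B$, parameter $N_0$ and guide $\hat H_m$. The result is the estimator $\hat\gamma$.
\end{algorithm}

If all runs are executed depth first, only $O(mT)$ states are held in memory at any time.

\section{Choice of Parameters}\label{s:parameters}

We first formulate the assumptions and bound the workload of NMS. We then show that the bound cannot be improved substantially.

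\subsection{Workload of the Algorithm}

Suppose that we know numbers $0<s_-\le s_+$ and $b\ge1$ such that, for all $x$ and $1\le t\le T$:
\begin{enumerate}
\item[(I)] the function $z_t(\cdot,x)$ satisfies \eqref{eq:curv} for all $s\le s_+$ and $\rho\in[0,\frac12]$;
\item[(II)] $\Exp_x\,z_{t-1}(s,X_1)^2\le b\,z_t(s,x)^2$ for all $s\le s_+$;
\item[(III)] $z_t(2s,x)\le b\,z_t(s,x)^2$ for all $s\le s_-$, and $z_T(s_+,x_0)\le b\,\gamma_T$.
\end{enumerate}
Assumption (I) is supplied by convexity, through Theorem~\ref{thm:gauss}. Assumption (II) says that no single step has to be very unlikely. Some such condition is needed, since for $T=1$ there is nothing to split. Assumption (III) fixes the scales: at strength $s_-$ Monte Carlo suffices, and at strength $s_+$ the penalty is as good as the indicator of $B$. The two conditioning parameters mentioned in the introduction are $b$ and
\[
R:=s_+/s_- .
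\]
For a target accuracy $\delta\in(0,1)$, put $\Lambda:=\log(bTL)$ and choose
\begin{equation}\label{eq:par}
\begin{aligned}
\rho&=\min\big\{\tfrac12,\sqrt{\Lambda/L}\big\}, & m&=1+\lceil\rho^{-1}\log R\rceil,\\
s_j&=(1-\rho)^{m-j}s_+\quad(1\le j\le m), & K&=\text{least odd integer}\ge4L+3,\\
N&=\lceil576\,b^2T\,e^{4\rho^2L}\rceil, & N_0&=\lceil18\,b^3T/\delta^2\rceil .
\end{aligned}
\end{equation}

\begin{theorem}[Workload of NMS]\label{thm:upper}
Under Assumptions {\rm(I)--(III)}, NMS with the parameters \eqref{eq:par} satisfies $\Exp\hat\gamma=\gamma_T$ and $\Var\,\hat\gamma\le\delta^2\gamma_T^2$, and
\begin{equation}\label{eq:W}
W\le\delta^{-2}\exp\Big(C\log(eR)\sqrt{\Lambda(L+\Lambda)}\Big),
\end{equation}
where $C$ is an absolute constant. If also $|\gamma_T-\gamma|\le\delta\gamma$, then $\RE(\hat\gamma)\le3\delta$.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:upper}.
\end{proof}

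When $b$, $T$ and $R$ are bounded by a power of $L$, this is the upper bound in \eqref{eq:main}. More generally, if $L=O(\log(1/\gamma))$ and $\Lambda\log^2(eR)=o(L)$, then a fixed relative error is reached with workload $\gamma^{-o(1)}$. In other words, NMS is logarithmically efficient.

For chains driven by Gaussian noise the assumptions reduce to the following.

\begin{proposition}\label{prop:gauss}
Let $X_{n+1}=F(X_n,\xi_{n+1})$, with $\xi_1,\xi_2,\ldots$ i.i.d.\ standard normal vectors. For $X_0=x$ write $D(X_t)=f_{t,x}(\xi_1,\ldots,\xi_t)$. Suppose that there are $\eta,\ell>0$ such that
\begin{enumerate}
\item[\rm(a)] $f_{t,x}+\frac\kappa2|\cdot|^2$ is convex for all $x$ and $t\le T$, where $0\le\kappa\le1/(4\eta)$;
\item[\rm(b)] $f_{t,x}$ is $\ell$-Lipschitz in each $\xi_i$, for all $x$ and $t\le T$;
\item[\rm(c)] $\p_{x_0}(D(X_T)\le a)\le\gamma_T\,e^{\eta a}$ for all $a>0$.
\end{enumerate}
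Then {\rm(I)--(III)} hold with $s_+=2\eta$, $R=\sqrt T$ and $b=2\exp(8\eta^2\ell^2)$.
\end{proposition}

\begin{proof}
See Appendix~\ref{a:technical}.
\end{proof}

For a stochastic differential equation observed with time step $h$, the constant $\ell$ is of order $\sqrt h$. A polynomially small step therefore keeps $b$ bounded.

\subsection{Optimality of the Square Root}

The next theorem applies to every algorithm that interacts with the chain through simulator calls, whether or not it is a splitting method.

\begin{theorem}[Lower Bound]\label{thm:lower}
Let $n,q\ge1$ be integers and $k:=nq$. There are a linear Gaussian chain and a family of pairs $(x_0,D)$ with the following properties.
\begin{itemize}
\item[$\circ$] Each $D$ is convex and piecewise linear, so that $B$ is a convex polyhedron.
\item[$\circ$] With $T=k$ we have $\gamma_T=\gamma\in[2^{-k-2},2^{-k}]$. Assumptions {\rm(I)--(III)} hold with $b=8$ and with common values of $s_\pm$ satisfying $R\le n2^{q+1}$.
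\item[$\circ$] Every algorithm with $\RE(\hat\gamma)\le\frac18$ on the whole family has, on some member,
\begin{equation}\label{eq:lower}
W\ge\tfrac1{40}\big(e^{\sqrt{kq}/8}-9\big).
\end{equation}
\end{itemize}
This holds even if the algorithm knows $P$ and sees all stored states. If it sees only the values of $D$, the chain can be taken in dimension $d=k^2$.
\end{theorem}

\begin{proof}
See Appendix~\ref{a:lower}.
\end{proof}

Here we may take $L=(k+2)\log2$. The choice $q=\lceil\log_2n\rceil$ gives $R\le4n^2$ and proves the lower bound in \eqref{eq:main}. The choice $n=1$ shows that the dependence on $R$ in \eqref{eq:W} cannot be removed: if $R$ is exponential in $L$, so is the workload. Assumption (I) cannot be dropped either; see the end of Appendix~\ref{a:lower}.

\section{Examples}\label{s:examples}

We now apply Theorem~\ref{thm:upper} to steady-state probabilities of specific models. In both examples the conclusion is that NMS achieves
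\begin{equation}\label{eq:ex}
\RE(\hat\gamma)\le3\delta\qquad\text{with}\qquad W\le\delta^{-2}\exp\Big(C(\log T)^{3/2}\sqrt{L+\log T}\Big),
\end{equation}
for an absolute constant $C$. The proofs are in Appendix~\ref{a:technical}.

\subsection{Ornstein--Uhlenbeck Process}

Let $(\mathcal W_t)$ be a standard Wiener process in $\R^d$, and consider
\[
\d Y_t=-QY_t\,\d t+\d\mathcal W_t,\qquad\text{where }\langle Qx,x\rangle\ge|x|^2\text{ for all }x.
\]
The chain is $X_n:=Y_{nh}$, started at $x_0=0$; its stationary distribution does not depend on $h$. Let $B\ne\R^d$ be any closed convex set with nonempty interior, and let $D$ be the Euclidean distance to $B$. Write $B_r$ for the set of points whose closed $r$-ball lies in $B$. Choose $r>0$ with $\mu(B_r)\ge\gamma^2$. Such an $r$ always exists, and it measures the thickness of $B$.

\begin{corollary}\label{cor:ou}
Let $L\ge2+2\log(1/\gamma)$, $h=\min\{1,r^2/L^2\}$ and $T=\lceil(L+1+\log(d/\delta))/h\rceil$. Then \eqref{eq:ex} holds.
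\end{corollary}

\textit{Conclusions.} The workload is $\delta^{-2}\exp(L^{1/2+o(1)})$ as long as $1/r$ and $\log(d/\delta)$ are bounded by a power of $L$. In particular, the dimension may be exponential in $L$. The matrix $Q$ does not appear in the bound. The rotating drift $Q=\big[\begin{smallmatrix}1&\theta\\-\theta&1\end{smallmatrix}\big]$ of \citet{bcm} is thus covered uniformly in $\theta$.

\subsection{Nonlinear Dissipative Systems}

Consider the Euler scheme
\[
X_{n+1}=X_n+h\,\beta(X_n)+\sigma\sqrt h\,\xi_{n+1},
\]
where $\sigma>0$ and $\beta$ is twice continuously differentiable, with
\[
\langle\beta(x)-\beta(y),x-y\rangle\le-|x-y|^2\qquad\text{and}\qquad\|\nabla\beta\|\le M.
\]
Let $B=\{x_1\ge u\}$ and $D(x)=(u-x_1)_+$. Put $r_0:=\int|x_0-y|\,\mu(\d y)$.

\begin{corollary}\label{cor:nl}
Let $L\ge2+\log(1/\gamma)$, $h\le1/(M^2L)$ and
\[
T=1+\Big\lceil\frac2h\Big(L+\log\Big(1+\frac{r_0}{\sigma\delta\sqrt h}\Big)\Big)\Big\rceil .
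\]
Then \eqref{eq:ex} holds in each of the following cases:
\begin{enumerate}
\item[\rm(i)] every component $\beta_i$ is concave, and $\partial_j\beta_i\ge0$ for $j\ne i$;
\item[\rm(ii)] $|\nabla^2\beta(x)[v,v]|\le M_2|v|^2$ for all $x,v$, and $208\,\sigma M_2\sqrt{ML}\le1$.
\end{enumerate}
\end{corollary}

\textit{Conclusions.} Case (i) places no restriction on the threshold. It includes reaction--diffusion systems $\beta_i(x)=\sum_{j\sim i}(x_j-x_i)-x_i-\psi(x_i)$ on graphs of bounded degree, with $\psi$ smooth, convex, increasing and Lipschitz. Case (ii) requires no convexity or monotonicity. For small noise it covers exponentially rare exceedances whose rate $\sigma^2L$ stays below a constant, and that constant depends on neither $\sigma$ nor $d$.

\section{Summary}\label{s:summary}

We have determined, up to logarithmic factors in the exponent, the black-box cost of estimating steady-state probabilities of convex rare sets under Gaussian noise. It is $\exp(\sqrt{\log(1/\gamma)})$. The upper bound is attained by Nested Multilevel Splitting, which needs neither a recurrency set nor an importance function, and whose guarantee is unaffected by rotation of the drift. The lower bound shows that the $(\log\gamma)^2$ workload of ideal splitting cannot be matched without knowledge of the model.

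\vb

The results concern asymptotic complexity. The constants in \eqref{eq:par} are large, and we make no claim about performance at moderate values of $\gamma$. The examples do not include strongly nonlinear models, such as the climate model studied by \citet{bcm}. The lower bound is proved for the class defined by (I)--(III), and may not apply to smaller classes such as that of Corollary~\ref{cor:ou}. Finally, the two exponents in \eqref{eq:main} differ by a factor $\log L$, and closing this gap is an open problem.

\appendix

\section{Technical Results}\label{a:technical}

\begin{proof}[Proof of Theorem~\ref{thm:gauss}]
The method of averaging optimal controls is due to \citet{borell}; see also \citet{lehec}. We use it with unequal weights.

Let $\mathcal W$ be a Wiener process in $\R^n$. For a progressively measurable process $u$ put $\|u\|^2:=\Exp\int_0^1|u_t|^2\,\d t$ and $Y^u:=\mathcal W_1+\int_0^1u_t\,\d t$. For bounded measurable $f$, the formula of \citet{bd} states that
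\begin{equation}\label{eq:bd}
v(s):=-\log z(s)=\inf_u\Big\{s\,\Exp f(Y^u)+\tfrac12\|u\|^2\Big\}.
\end{equation}
It extends to nonnegative Lipschitz $f$ by applying it to $\min\{f,A\}$ and letting $A\to\infty$. Indeed, nearly optimal controls have $\|u\|$ bounded uniformly in $A$, so $\Exp(f(Y^u)-A)_+\le\Exp f(Y^u)^2/A\to0$.

Take any two controls $u_-,u_+$ of finite norm, and put
\[
\bar u:=\tfrac12(u_-+u_+),\qquad\Delta:=u_+-u_-,\qquad u:=\tfrac{1-\rho}2u_-+\tfrac{1+\rho}2u_+=\bar u+\tfrac\rho2\Delta .
\]
Then $Y^u$ is the same convex combination of $Y^{u_-}$ and $Y^{u_+}$, and $\Exp|Y^{u_+}-Y^{u_-}|^2\le\|\Delta\|^2$. The convexity assumption and $s\kappa\le\frac12$ give
\[
s\,\Exp f(Y^u)\le\tfrac12(1-\rho)s\,\Exp f(Y^{u_-})+\tfrac12(1+\rho)s\,\Exp f(Y^{u_+})+\tfrac{1-\rho^2}{16}\|\Delta\|^2 .
\]
Since $\rho\langle\bar u,\Delta\rangle\le2\rho^2\|\bar u\|^2+\frac18\|\Delta\|^2$, we also have
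\begin{align*}
\|u\|^2+\tfrac{1-\rho^2}8\|\Delta\|^2&=\|\bar u\|^2+\rho\langle\bar u,\Delta\rangle+\tfrac{1+\rho^2}8\|\Delta\|^2\\
&\le(1+2\rho^2)\big(\|\bar u\|^2+\tfrac14\|\Delta\|^2\big)=\tfrac{1+2\rho^2}2\big(\|u_-\|^2+\|u_+\|^2\big).
\end{align*}
Insert $u$ in \eqref{eq:bd}, use $f\ge0$, and minimize over $u_-$ and $u_+$ separately. This yields
\[
2v(s)\le(1+2\rho^2)\big(v((1-\rho)s)+v((1+\rho)s)\big).
\]
As $v\ge0$ and $2/(1+2\rho^2)\ge2-4\rho^2$, inequality \eqref{eq:curv} follows.
\end{proof}

We shall use two further facts. If $U$ is a $\lambda$-Lipschitz function of a standard normal vector, then $\Exp e^{2(U-\Exp U)}\le e^{2\lambda^2}$ \citep[Theorem~5.5]{blm}. By Jensen's inequality,
\begin{equation}\label{eq:lip}
\Exp e^{2U}\le e^{2\lambda^2}(\Exp e^U)^2 .
\end{equation}
Also, condition (c) of Proposition~\ref{prop:gauss} implies
\begin{equation}\label{eq:haz}
z_T(2\eta,x_0)=\int_0^\infty2\eta\,e^{-2\eta a}\,\p_{x_0}(D(X_T)\le a)\,\d a\le2\gamma_T .
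\end{equation}

\begin{proof}[Proof of Proposition~\ref{prop:gauss}]
Assumption (I) follows from Theorem~\ref{thm:gauss}, as $s_+\kappa\le\frac12$. The function $\xi_1\mapsto\log z_{t-1}(s,F(x,\xi_1))$ is $s\ell$-Lipschitz, so \eqref{eq:lip} gives (II). As a function of all noise variables, $f_{t,x}$ is $\ell\sqrt T$-Lipschitz. Thus \eqref{eq:lip} gives the first part of (III) with $s_-=s_+/\sqrt T$. The second part is \eqref{eq:haz}.
\end{proof}

In both corollaries it suffices to check that $|\gamma_T-\gamma|\le\delta\gamma$, that $\gamma_T\ge e^{-L}$, and that Proposition~\ref{prop:gauss} applies with $\eta\ell$ bounded by an absolute constant. Since $T\ge L$, we then have $\Lambda=O(\log T)$, and \eqref{eq:ex} follows from Theorem~\ref{thm:upper}.

\begin{proof}[Proof of Corollary~\ref{cor:ou}]
We have $\|e^{-Qt}\|\le e^{-t}$. Starting at $y$ instead of $0$ shifts $Y_t$ by $e^{-Qt}y$. For $t\ge1$, the same shift results from adding the drift $e^{-Q\tau}y$ at times $\tau\in[t-1,t]$. By Girsanov's theorem and Pinsker's inequality, the two laws of $Y_t$ are within $\frac12e^{1-t}|y|$ in total variation. As $\int|y|\,\mu(\d y)\le\sqrt d$, the law of $X_T$ is within $\delta e^{-L}$ of $\mu$. Hence $|\gamma_T-\gamma|\le\delta\gamma$ and
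\[
\gamma_T\ge\p_0(X_T\in B_r)\ge\gamma^2-e^{-L}\ge e^{-L}.
\]
The state $X_t$ is an affine function of the noise, and $D$ is convex and $1$-Lipschitz. The noise added in one step has covariance at most $hI$. So (a) and (b) hold with $\kappa=0$ and $\ell=\sqrt h$.

By convexity, $\frac r{r+a}\{D\le a\}+\frac a{r+a}B_r\subseteq B$. Gaussian measures are log-concave \citep{prekopa}, and therefore
\[
\gamma_T\ge\p_0(D(X_T)\le a)^{r/(r+a)}\,e^{-La/(r+a)} .
\]
This gives (c) with $\eta=L/r$, and $\eta\ell\le1$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:nl}]
Note that $M\ge1$. The map $x\mapsto x+h\beta(x)$ has Lipschitz constant at most $(1-2h+h^2M^2)^{1/2}\le1-h/2$. Hence $\mu$ exists, $r_0<\infty$, and (b) holds with $\ell=\sigma\sqrt h$. Couple the chain with a stationary copy, using the same noise for $T-1$ steps, and compare the two normal laws of the last step. This shows that the law of $X_T$ is within $(1-h/2)^{T-1}r_0/(\sigma\sqrt h)\le\delta e^{-L}$ of $\mu$. So $|\gamma_T-\gamma|\le\delta\gamma$ and $\gamma_T\ge e^{-L}$.

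For (c), put $n_0:=\lfloor1/(2Mh)\rfloor\ge1/(4Mh)$. A product of at most $n_0$ matrices $I+h\nabla\beta$ is within $e^{1/2}-1<\frac23$ of the identity. Let $\mathbf e$ be the unit vector in noise space that raises the first coordinate of each of the last $n_0$ noise vectors by $n_0^{-1/2}$. The derivative of the first coordinate of $X_T$ along $\mathbf e$ is everywhere at least
\[
\tfrac13\sigma\sqrt{n_0h}\ge c:=\sigma/(6\sqrt M).
\]
A shift by $(a/c)\mathbf e$ thus maps the event $\{D(X_T)\le a\}$ into $\{X_T\in B\}$. With $\Phi$ the standard normal distribution function, the Neyman--Pearson lemma gives
\[
\p_{x_0}(D(X_T)\le a)\le\Phi\big(\Phi^{-1}(\gamma_T)+a/c\big).
\]
The function $\log\Phi$ is concave, and its slope at $\Phi^{-1}(\gamma_T)\ge-\sqrt{2L}$ is at most $1+\sqrt{2L}$. So (c) holds with $\eta=13\sqrt{ML}/\sigma$, and $\eta\ell\le13$.

It remains to check (a). In case (i) the map $x\mapsto x+h\beta(x)$ is order preserving and has concave components. By induction every coordinate of $X_t$ is concave in the noise, so (a) holds with $\kappa=0$. In case (ii), let $X_n'$ and $X_n''$ be the first two derivatives of $X_n$ along a unit vector $(v_1,\ldots,v_t)$ in noise space. Then
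\[
|X'_{n+1}|\le(1-\tfrac h2)|X'_n|+\sigma\sqrt h\,|v_{n+1}|,\qquad|X''_{n+1}|\le(1-\tfrac h2)|X''_n|+hM_2|X'_n|^2 .
\]
Young's convolution inequality gives $h\sum_n|X_n'|^2\le4\sigma^2$, so $|X_t''|\le\kappa:=4\sigma^2M_2$. Hence $f_{t,x}+\frac\kappa2|\cdot|^2$ is the maximum of two convex functions. The condition in (ii) is exactly $\kappa\le1/(4\eta)$.
\end{proof}

\section{Derivation of the Workload Bound}\label{a:upper}

\begin{proof}[Proof of Theorem~\ref{thm:upper}]
We show by induction on $j$ that $\hat H_j$ tracks the function $g_j$ of \eqref{eq:g}. For $j=0$ this is clear, as $\hat H_0=g_{0,t}$.

Let $j\ge1$, and fix $x$ and $t$. Put $s':=2s_j-s_{j-1}$, $z:=z_t(s_j,x)$ and $g:=z+\ep$. Consider one run $\hat S$ in Algorithm~\ref{alg:guide}, for which $\phi_r=z_r(s_j,\cdot)$. By (II) and the Cauchy--Schwarz inequality,
\[
\frac{P(\phi_{r-1}^2)}{g_{j-1,r}}\le b\,\frac{z_r(s_j,\cdot)^2}{z_r(s_{j-1},\cdot)}\le b\,z_r(s',\cdot).
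\]
Theorem~\ref{thm:split} therefore gives $\Exp\hat S=z$ and
\[
\Var\,\hat S\le\frac{9bT}N\big(z_t(s_{j-1},x)+\ep\big)\,z_t(s',x).
\]
As $s'\ge s_j$, we have $\ep\,z_t(s',x)\le\ep z\le g^2$. If $j\ge2$, then $s_{j-1}=(1-\rho)s_j$ and $s'=(1+\rho)s_j$. By (I) and $g\ge\ep$,
\[
z_t(s_{j-1},x)\,z_t(s',x)\le z^{2-4\rho^2}\le g^{2-4\rho^2}\le e^{4\rho^2L}g^2 .
\]
If $j=1$, then $s_1\le e^{-\rho(m-1)}s_+\le s_-$, and (III) bounds the same product by $bg^2$. In both cases
\[
\Var\,\hat S\le18\,b^2T\,e^{4\rho^2L}g^2/N\le g^2/32 .
\]
By Chebyshev's inequality, $|\hat S-z|>g/2$ has probability at most $\frac18$. By Hoeffding's inequality, the median of $K$ runs deviates from $z$ by more than $g/2$ with probability at most $e^{-9K/32}\le\ep/2$. Outside this event $\hat H_j(x,t)\in[g/2,3g/2]$. Moreover, $\hat H_j(x,t)$ always lies in $[\ep,2]$, and so does $g$. Consequently
\[
\Exp\hat H_j(x,t)\le\tfrac32g+\ep\le3g,\qquad\Exp\frac1{\hat H_j(x,t)}\le\frac2g+\frac12\le\frac3g,
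\]
which completes the induction.

In Algorithm~\ref{alg:nms} we have $\phi_r=P^r\ind_B\le z_r(s_+,\cdot)$. By (II), $P(\phi_{r-1}^2)/g_{m,r}\le b\,z_r(s_+,\cdot)$. Theorem~\ref{thm:split}, Assumption (III) and $\ep\le\gamma_T$ now give $\Exp\hat\gamma=\gamma_T$ and
\[
\Var\,\hat\gamma\le\frac{9bT}{N_0}\big(z_T(s_+,x_0)+\ep\big)\,z_T(s_+,x_0)\le\frac{18\,b^3T}{N_0}\gamma_T^2\le\delta^2\gamma_T^2 .
\]
If $|\gamma_T-\gamma|\le\delta\gamma$, it follows that $\RE^2(\hat\gamma)\le\delta^2(1+\delta)^2+\delta^2\le9\delta^2$.

Let $W_j$ be the supremum, over $x$ and $t$, of the workload of $\hat H_j(x,t)$. Then $W_0=0$, and $W_j\le9KNT(1+W_{j-1})$ by Theorem~\ref{thm:split}. Hence
\[
W\le9N_0T\,(10KNT)^m .
\]
Since $\rho^2L\le\Lambda$ and $\Lambda\ge\log2$, both $10KNT$ and $9N_0T\delta^2$ are at most $e^{C'\Lambda}$, for an absolute constant $C'$. Finally, $1/\rho\le2\sqrt{(L+\Lambda)/\Lambda}$ implies
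\[
(m+1)\Lambda\le3\Lambda+\rho^{-1}\Lambda\log R\le3\log(eR)\sqrt{\Lambda(L+\Lambda)},
\]
and \eqref{eq:W} follows.
\end{proof}

\section{Lower Bound for Black-Box Algorithms}\label{a:lower}

In the hard instance, $k$ components receive their noise at $k$ consecutive times, and $D$ reveals only the worst component. To learn anything new about an early component, an algorithm must first make all later components better than it. If the early component then turns out to be bad, that work is lost. We turn this into a proof by means of a potential function.

\subsection{The Instances}

The chain is a shift register. Its state is $x=(x^1,\ldots,x^k)\in(\R^p)^k$, and one step maps it to $(x^2,\ldots,x^k,\xi)$ with $\xi$ standard normal in $\R^p$. It is exactly stationary after $T=k$ steps.

Divide the positions $1,\ldots,k$ into $q$ consecutive blocks of length $n$. Give the positions in block $l$ the weight $w_i:=2^{l-q}$, and put $\alpha:=(\sum_i1/w_i)^{-1}$. Thus $1/\alpha=n(2^q-1)$ and $\alpha\le w_i\le1$. For unit vectors $v_1,\ldots,v_k\in\R^p$ define
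\[
V(x):=\min_i\,w_i\langle v_i,x^i\rangle,\qquad D:=\max\{-V,0\},\qquad D':=\max\{D,\tfrac12(\alpha-V)\}.
\]
The family consists of the pairs $(x_0,D)$ and $(x_0,D')$, for all choices of $x_0$ and of the $v_i$. Both functions are convex and piecewise linear, and
\begin{equation}\label{eq:agree}
D=D'\quad\text{on }\{V\le-\alpha\}.
\end{equation}
Their zero sets $\{V\ge0\}$ and $\{V\ge\alpha\}$ have probabilities $\gamma=2^{-k}$ and $\gamma'=\prod_i\Phi(-\alpha/w_i)$. By concavity, $-1.15\,t\le\log(2\Phi(-t))\le-0.79\,t$ on $[0,1]$. As $\sum_i\alpha/w_i=1$, this gives $\gamma/4\le\gamma'\le\gamma/2$.

We check the assumptions with $b=8$, $s_-=1$ and $s_+=2/\alpha$. Both $D(X_t)$ and $D'(X_t)$ are convex and $1$-Lipschitz in the noise. So (I) follows from Theorem~\ref{thm:gauss}, and the first part of (III) from \eqref{eq:lip}. Next,
\[
\p(D(X_k)\le a)=\prod_i\Phi(a/w_i)\le\gamma\,e^{a/\alpha}.
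\]
The second part of (III) follows from \eqref{eq:haz}, together with $D'\ge D$ and $\gamma\le4\gamma'$. For (II), note that $z_{t-1}(s,X_1)$ depends on $\xi_1$ only through one standard normal variable $\langle v_i,\xi_1\rangle$. It is nondecreasing in this variable, and constant once the variable exceeds $1$. It therefore attains its maximum with probability at least $\Phi(-1)>\frac17$. Hence $z_{t-1}(s,X_1)\le7z_t(s,x)$, which implies (II).

\subsection{A Search Problem}

Draw $x_0$ from $\mu$, and represent it by a path of $k$ edges, each carrying a noise vector. A simulator call attaches a new edge $e$, with noise $\xi_e$, to a stored state. The edges form a tree, and each stored state consists of the noise on the last $k$ edges $e_1,\ldots,e_k$ leading to it.

We call a pair $(e,i)$ an \emph{item}, with \emph{value} $w_iY_{e,i}$, where $Y_{e,i}:=\langle v_i,\xi_e\rangle$. The items $(e_1,1),\ldots,(e_k,k)$ form the \emph{window} of the state, and $V$ is the smallest value in the window. The \emph{predecessors} of $(e_i,i)$ are the items $(e_j,j)$ with $j<i$. A window that contains an item contains all its predecessors.

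\begin{lemma}\label{lem:search}
Suppose that the $Y_{e,i}$ are i.i.d.\ standard normal, and that the algorithm learns about them only through the values of $V$ at stored states. Put $A:=e^{\sqrt{kq}/8}$. The probability that $x_0$ or one of the first $N$ simulated states has $V>-\alpha$ is at most $(N+1)/(A-1)$.
\end{lemma}

\begin{proof}
Call $V>-\alpha$ a \emph{success}, and stop at the first success. We help the algorithm by also revealing which item attains the minimum in each unsuccessful window. Such an item is called \emph{closed}, and all other items are \emph{open}. The \emph{level} of an item is the largest value of $\min\{V,-\alpha\}$ among the observed windows containing it, or $-\infty$ if there are none. Three facts follow from these definitions.
\begin{itemize}
\item[$\circ$] The level of a closed item equals its value.
\item[$\circ$] The level of an item is at most that of each of its predecessors.
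\item[$\circ$] Given the history, the values of the open items are independent, each having its original law conditioned to exceed its level.
\end{itemize}

\emph{The potential.} Let $\nu_i$ be the hazard measure of a value in position $i$, that is, $\nu_i((-\infty,y])=-\log\Phi(-y/w_i)$. Define
\begin{equation}\label{eq:chains}
c_i(y):=\sum_{r\ge0}\ \sum_{i\le j_1\le\dots\le j_r\le k}\ \int_{y>y_1>\dots>y_r}\nu_{j_1}(\d y_1)\cdots\nu_{j_r}(\d y_r),
\end{equation}
where the term $r=0$ equals $1$. The series is bounded by $\exp(\sum_j\nu_j((-\infty,y]))$. Splitting off $(j_1,y_1)$ gives
\begin{equation}\label{eq:rec}
c_i(y)=1+\sum_{j\ge i}C_j(y),\qquad\text{where }C_j(y):=\int_{-\infty}^yc_j\,\d\nu_j .
\end{equation}
Call an item \emph{live} if it and all its predecessors are open. Let $\Psi\ge0$ be the sum of $C_i(\text{level})$ over all live items $(e,i)$. Initially $\Psi=0$. We claim that observing one window increases $\Psi$ by at most $1$ in conditional expectation.

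Suppose first that the window contains a closed item, and consider the first one. The window minimum is at most the level of this item, so there is no success. The live items in the window are its predecessors, whose levels are at least as large. Hence no live item changes its level or becomes closed. Closing an item that is not live affects only items that are not live. So $\Psi$ is unchanged.

Suppose next that all items in the window are open, and hence live, with levels $\lambda_1,\ldots,\lambda_k$. Let $V$ be the minimum and $J$ its position. Conditionally on the history,
\[
\p(V\in\d y,\,J=i)=\ind\{y>\lambda_i\}\,\p(V>y)\,\nu_i(\d y).
\]
We update $\Psi$ in two stages. Raising the levels increases it, on average, by
\[
\sum_i\int_{\lambda_i}^{-\alpha}\p(V>y)\,c_i(y)\,\nu_i(\d y)=\Exp\big(c_J(V)\,\ind\{V\le-\alpha\}\big).
\]
Then, if $V\le-\alpha$, the item in position $J$ is closed. The items in positions $J,\ldots,k$ now have level at least $V$, and they cease to be live. By \eqref{eq:rec}, this lowers $\Psi$ by at least $\sum_{i\ge J}C_i(V)=c_J(V)-1$. The expected net change is at most $1$, as claimed.

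At a success, all $k$ items of the window are live and have level $-\alpha$, so $\Psi\ge c_1(-\alpha)-1$. After $N+1$ windows we have $\Exp\Psi\le N+1$. By Markov's inequality, it remains to show that $c_1(-\alpha)\ge A$.

\emph{Counting chains.} To block $l$ we assign the interval $(-2^{l+1-q},-2^{l-q})$. These intervals are disjoint, lie below $-\alpha$, and move downwards as $l$ increases. For each position $j$, the interval of its block has $\nu_j$-measure $\log(\Phi(2)/\Phi(1))>\frac17$. In \eqref{eq:chains}, keep only the chains in which every $y_h$ lies in the interval of the block of $j_h$. Their total factorizes over the blocks, and each factor is at least
\[
\sum_{r\ge0}\binom{n+r-1}r\frac{7^{-r}}{r!}\ \ge\ \sum_{r\ge0}\frac{(n/7)^r}{(r!)^2}\ \ge\ \cosh\sqrt{2n/7}\ \ge\ e^{\sqrt n/8}.
\]
Here we used $\binom{2r}r\ge2^r$, the fact that $x^{-1}\log\cosh x$ is increasing, and $\log\cosh\sqrt{2/7}>\frac18$. Therefore $c_1(-\alpha)\ge e^{q\sqrt n/8}=A$.
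\end{proof}

Sums like \eqref{eq:chains} count increasing subsequences of random permutations \citep{lp}. A similar square root arises in the lower bound of \citet{mat} for one particular pivoting algorithm. The potential $\Psi$ is what makes the bound valid for all algorithms here.

\subsection{From Search to Estimation}

\begin{proof}[Proof of Theorem~\ref{thm:lower}]
Let $N:=\lfloor(A-1)/4\rfloor-1$. We may assume $N\ge1$, since \eqref{eq:lower} is trivial otherwise. Run the algorithm on $(x_0,D)$ with $x_0\sim\mu$. Let $E$ be the event that $x_0$ or one of the first $N$ simulated states has $V>-\alpha$.

If only $D$ is observed, take $p=k$ and let $v_1,\ldots,v_k$ be orthonormal. The $Y_{e,i}$ are then i.i.d., and Lemma~\ref{lem:search} gives $\p(E)\le\frac14$.

If the states are visible, draw the $v_i$ independently and uniformly from the unit sphere. Number the first $N+k$ edges in order of creation. Their noise vectors are i.i.d., wherever the edges are attached. Let $\Gamma$ be their Gram matrix divided by $p$. Given the noise, the $k$ vectors $(Y_{e,i})_e$ are independent. Each has the law of $\Gamma^{1/2}Z_p$, where $Z_p$ consists of the first $N+k$ coordinates of $\sqrt p\,v_1$.

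As $p\to\infty$, we have $\Gamma\to I$ in probability, and $Z_p$ converges in total variation to a standard normal vector \citep{df}. Fix $p$ so large that the joint law of the noise and the $Y_{e,i}$ is within $\frac1{10}$ of the law under which the $Y_{e,i}$ are i.i.d.\ standard normal and independent of the noise. The event $E$ is determined by these variables and by the algorithm's own randomness. Under the latter law the noise is merely additional randomness, so Lemma~\ref{lem:search} applies. In both settings, therefore, $\p(E)\le\frac14+\frac1{10}$.

Suppose now that the workload is at most $N/10$ on every member of the family. By Chebyshev's inequality, on every member the relative error exceeds $\frac14$ with probability at most $\frac14$. With probability at least
\[
\tfrac34-\tfrac1{10}-\p(E)\ge\tfrac3{10},
\]
the run on $(x_0,D)$ thus returns at least $3\gamma/4$, makes at most $N$ calls, and avoids $E$. By \eqref{eq:agree}, on this event the run on $(x_0,D')$ with the same randomness is identical. It then returns at least $3\gamma/4>5\gamma'/4$, with probability more than $\frac14$. This is a contradiction. Hence the workload on some member exceeds $N/10\ge(A-9)/40$.
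\end{proof}

The same chain shows that (I) cannot be omitted. Take $q=1$, hide the states, and replace $D$ and $D'$ by the indicators of $\{V<0\}$ and $\{V<\alpha\}$. Then (II) and (III) still hold, with $b=8$, $s_-=1$ and $s_+=(k+2)\log2$. Until a state with $V\ge0$ appears, every observation equals $1$. By a union bound, such a state appears within $N$ calls with probability at most $(N+1)2^{-k}$. So the workload is at least of order $1/\gamma$.

\end{document}
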